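# The depth of primal-dual instability in continuous linear optimization

Claude

*Autonomous unpublished manuscript*

**Abstract** A linear program is primal-dual stable when all nearby programs share its duality state. Remove the stable programs, then those that are stable relative to the remainder, and so on. The number of removals that a program survives is its order of instability. For programs with $m$ inequality constraints and $n\le m+1$ free variables, we prove that the largest order is exactly $mn+m+n-n(n-1)/2$, the most that invariance under orthogonal changes of variables permits. Hence the duality state cannot be read off the signs of fewer continuous functions of the data. For continuous semi-infinite programs in $n\ge2$ variables, programs of infinite order exist, and they are precisely the limits of programs with a weakly inconsistent primal or dual. If the index set has no isolated points, every other program has order at most four.

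**Keywords** linear programming · linear semi-infinite programming · duality states · stability · lower bounds

## 1 Introduction

Let $T$ be a compact Hausdorff space, let $a:T\to\mathbb R^n$ and $b:T\to\mathbb R$ be continuous, and let $c\in\mathbb R^n$. The parameter $\pi=(a,b,c)$ defines the pair of problems

$$P:\ \text{Min } c'x\quad\text{s.t. } a_t'x\ge b_t,\ t\in T,$$

$$D:\ \text{Max } \sum_{t\in T}\lambda_tb_t\quad\text{s.t. } \sum_{t\in T}\lambda_ta_t=c,\ \lambda\ge0,$$

where $\lambda$ has finite support. Finite $T$ gives linear programming (LP), and infinite $T$ gives continuous linear semi-infinite programming (LSIP). The parameters form a Banach space $\Pi$ under the supremum norm.

Each problem is inconsistent (IC), bounded (B) or unbounded (UB). Diagram 1 lists the possible values of the *duality state* $\sigma(\pi)$, numbered as in [7]. Only the first four occur in LP.

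| $\sigma(\pi)$ | 1 | 2 | 3 | 4 | 5 | 6 |
|---|---|---|---|---|---|---|
| $P$ | B | UB | IC | IC | B | IC |
| $D$ | B | IC | UB | IC | IC | B |

Diagram 1

Goberna and Todorov [7] call $\pi$ *primal-dual stable* if $\sigma$ is constant near $\pi$. They prove that the stable parameters form a dense open set, and they describe it by three open conditions, one for each of the states 1, 2 and 3. One may hope to improve this result by repeating it on the unstable parameters, so that a few more rounds would classify all of $\Pi$. Our purpose is to determine how far this can go.

Put $U_0:=\Pi$ and

$$U_{k+1}:=\{\pi\in U_k\mid \pi\text{ is a limit of points of }U_k\text{ whose state is not }\sigma(\pi)\}.$$

Thus $U_1$ is the set of unstable parameters. We define the *order of instability* by $\operatorname{ord}\pi:=\sup\{k\mid\pi\in U_k\}$, and we write $U_\infty:=\bigcap_kU_k$.

Our main result is that, for $|T|=m$, the largest order equals

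$$\delta(m,n):=m+\sum_{j=1}^{m+1}\min\{j,n\}.\tag{1}$$

For $n\le m+1$ this is $\dim\Pi-\binom n2$, the dimension of $\Pi$ modulo orthogonal changes of variables. The upper bound is a dimension count. The lower bound is a construction in which every available degree of freedom is used to change the state once more. By contrast, the consistency of a system of linear *equations* is decided by two ranks, so the analogous number is at most $2n+1$ for every $m$.

Two consequences follow. First, if the signs of a fixed list of continuous functions of the data determine the duality state, then the list has at least $\delta(m,n)$ members. This holds whether the functions are minors, distances to ill-posedness or values of auxiliary matrix games. Second, any procedure that finds the state from increasingly accurate data can be forced to revise its answer $\delta(m,n)$ times, and this bound is exact.

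In LSIP with $n\ge2$ the hoped-for improvement is impossible. We show that $U_\infty$ is non-empty, characterize it, and prove that none of its points is stable relative to it. If $T$ has no isolated points, no finite order exceeds four.

The classification into duality states goes back to [2]. The set $U_1$ and the distance to ill-posedness are studied in [12], [11] and [7]. Later work treats discontinuous coefficients [10] and finer partitions [1], and the generic closedness of linear images of cones is proved in [4]. To our knowledge, the sets $U_k$ with $k\ge2$ have not been studied for linear optimization.

The iteration itself is not new: it defines the level of discontinuity of a function in the sense of Hertling [8]. Levels were used for geometric algorithms in [9], and related bounds for linear algebra appear in [13]. Their connection with revised answers is also known (see [5]), and Lemma 2 below is a version of it.

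Section 2 collects general facts about orders. Section 3 treats LP and Section 4 treats LSIP.

## 2 Preliminaries

We write conv, cone, span and cl for the convex hull, the convex conical hull (which contains the origin), the linear span and the closure. The Euclidean norm is $\|\cdot\|$. We put $\Pi_i:=\sigma^{-1}(i)$, and objects attached to a parameter $\pi^1$ carry the same superscript.

The *moment cones* of $\pi$ are $M:=\operatorname{cone}\{a_t,\ t\in T\}$ and $N:=\operatorname{cone}\{(a_t,b_t),\ t\in T\}$. Problem $D$ is consistent exactly when $c\in M$, and $P$ is consistent exactly when $(0_n,1)\notin\operatorname{cl}N$ (see [6]).

We use the following facts from [3, Chapter 2]. Semialgebraic sets are preserved by closure, by Boolean operations and by polynomial maps, and such maps do not increase dimension. Every non-empty semialgebraic set $Y$ satisfies

$$\dim((\operatorname{cl}Y)\setminus Y)<\dim Y,\tag{2}$$

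where $\dim\emptyset=-1$.

The set $U_k\setminus U_{k+1}$ is open in $U_k$, so all the sets $U_k$ are closed.

**Lemma 1** *Orders have the following properties.*

*(i) Let $X_0,\dots,X_r\subset\Pi$ form a* chain*, meaning that $X_{j-1}\subset\operatorname{cl}X_j$ for $j=1,\dots,r$ and that $\sigma$ is constant on each set, with different values on consecutive sets. If $X_r\subset U_k$, then $X_0\subset U_{k+r}$.*

*(ii) If $\Phi$ is a continuous map between two parameter spaces that preserves the state, then $\operatorname{ord}\Phi(\pi)\ge\operatorname{ord}\pi$.*

*(iii) Let $V\subset\Pi$ be open and let $\nu:V\to\{0,\dots,q\}$ be upper semicontinuous. If the restriction of $\sigma$ to each level set of $\nu$ is locally constant, then $\operatorname{ord}\pi\le\nu(\pi)$ on $V$.*

*(iv) If $X\subset\Pi$ has two dense subsets with no state in common, then $\operatorname{cl}X\subset U_\infty$.*

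*Proof* (i) We have $X_{r-1}\subset\operatorname{cl}X_r\subset U_k$, and the states of the two sets differ. So $X_{r-1}\subset U_{k+1}$, and the argument can be repeated.

(ii) By induction on $k$, $\Phi$ maps $U_k$ into the corresponding set of the second space.

(iii) Suppose that $\nu\ge k$ on $U_k\cap V$, and let $\pi\in U_{k+1}\cap V$. There are points $\pi^1\in U_k\cap V$ of another state arbitrarily near $\pi$. When $\pi^1$ is near enough, the hypotheses give $\nu(\pi^1)\le\nu(\pi)$ and $\nu(\pi^1)\ne\nu(\pi)$. Hence $\nu(\pi)\ge k+1$.

(iv) Each point of $\operatorname{cl}X$ is a limit of points of $X$ of another state. So $\operatorname{cl}X\subset U_k$ implies $\operatorname{cl}X\subset U_{k+1}$. ∎

To model data of increasing accuracy, define a *presentation* of $\pi$ as a sequence of open balls $V_r\ni\pi$ with $\operatorname{cl}V_{r+1}\subset V_r$ and radii tending to zero. An *estimator* is any rule, computable or not, that reads $V_1,\dots,V_r$ and then announces a state or stays silent. It is *correct* if, along every presentation of every $\pi$, it announces $\sigma(\pi)$ for all large $r$. A *revision* is an announcement that differs from the previous one.

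**Lemma 2** *(i) If $U_k\ne\emptyset$, every correct estimator makes at least $k$ revisions along some presentation.*

*(ii) If $U_{k+1}=\emptyset$, some correct estimator never makes more than $k$ revisions.*

*(iii) If the restriction of $\sigma$ to some non-empty set is everywhere discontinuous, no estimator is correct.*

*Proof* (i) Present a point $\pi^0\in U_k$ until its state is announced. The current ball contains a point $\pi^1\in U_{k-1}$ of another state. Continue with balls centred at $\pi^1$ until its state is announced, and so on.

(ii) Let $j$ be the largest index with $V_r\cap U_j\ne\emptyset$. Announce $i$ if $\sigma\equiv i$ on $V_r\cap U_j$, and stay silent if there is no such $i$. The index $j$ never increases, and announcements made with the same $j$ agree. For large $r$ we have $j=\operatorname{ord}\pi$, and $\sigma(\pi)$ is announced.

(iii) Inside the given set, the construction in (i) can be continued forever, with radii tending to zero. By completeness, the resulting balls present some parameter, and the announcements never settle. ∎

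## 3 Orders of instability in linear programming

Let $\Pi(m,n)$ be the parameter space for $T=\{1,\dots,m\}$. For the sake of the induction we allow all $m\ge0$ and $n\ge1$. In this space the state is determined by the consistency of $P$ and of $D$.

**Theorem 1** *In $\Pi(m,n)$, with $\delta:=\delta(m,n)$ given by (1), the following hold.*

*(i) Every parameter has order at most $\delta$.*

*(ii) The null parameter has order $\delta$, and each of $0,1,\dots,\delta$ is the order of some parameter.*

*(iii) If $f_1,\dots,f_q:\Pi\to\mathbb R$ are continuous and their signs (negative, zero or positive) determine $\sigma$, then $q\ge\delta$. Some such list has $q\le4(\delta+1)$.*

*(iv) The least worst-case number of revisions of a correct estimator is exactly $\delta$.*

*Proof* (i) Let $G(\pi)$ consist of $b$ and the Gram matrix of $c,a_1,\dots,a_m$. Parameters with the same image under $G$ differ by an orthogonal change of variables, so they have the same state.

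A suitable orthogonal change puts the $j$th of these $m+1$ vectors in the span of the first $\min\{j,n\}$ coordinate vectors, for every $j$. Thus $G(\Pi)$ is the image of a linear space of dimension $\delta$, and $\dim G(\Pi)\le\delta$.

The sets $\Pi_i$ are semialgebraic. So are the sets $U_k$, because

$$U_{k+1}=\bigcup_i\big(\operatorname{cl}(U_k\cap\Pi_i)\setminus\Pi_i\big).$$

Put $Y_i:=G(U_k\cap\Pi_i)$. Since $G$ is continuous and its value determines the state,

$$G(U_{k+1})\subset\bigcup_i\big((\operatorname{cl}Y_i)\setminus Y_i\big).$$

By (2), $\dim G(U_k)$ decreases strictly as long as $U_k\ne\emptyset$. Therefore $U_{\delta+1}=\emptyset$.

(ii) We prove $\operatorname{ord}0\ge\delta$ by induction on $n$, distinguishing three cases. Below, the coefficients $\alpha_t,\beta_t,\kappa_t,\gamma,\mu,\eta$ range over the positive reals, and all unspecified coefficients are zero. We put $\theta_t:=\beta_t/\alpha_t$ and $\theta_0:=0$.

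(a) *The case $n=1$, where $\delta=2m+1$.* For $0\le j\le m$, let $A_j$ consist of the problems

$$\text{Min }-\gamma x_1\quad\text{s.t. }\alpha_tx_1\ge\beta_t,\ t\le j,\qquad\text{with }\theta_1<\dots<\theta_j.$$

They are in state 2. For $j\ge1$, obtain $B_j$ from $A_{j-1}$ by making the $j$th constraint $0\ge\beta_j$. These problems are in state 4.

Letting $\gamma$, $\beta_j$ and $\alpha_j$ tend to zero gives, respectively, $0\in\operatorname{cl}A_0$, $A_{j-1}\subset\operatorname{cl}B_j$ and $B_j\subset\operatorname{cl}A_j$. Since $\sigma(0)=1$,

$$\{0\},\ A_0,\ B_1,\ A_1,\ \dots,\ B_m,\ A_m\tag{3}$$

is a chain with $2m+1$ steps, and Lemma 1(i) applies.

(b) *The cases $n=2$, and $n\ge3$ with $m\le1$, where $\delta=3m+1$.* First pass from the null parameter to the objective $\gamma x_1$, which gives state 2. Then, for $j=1,\dots,m$ in turn, let the $j$th constraint take the three successive forms

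$$0\ge\beta_j,\qquad \alpha_jx_1\ge\beta_j,\qquad \alpha_jx_1+\kappa_jx_2\ge\beta_j.$$

Problem $P$ is inconsistent only for the first form. Problem $D$ is consistent only for the second, because all earlier constraints have a positive coefficient of $x_2$. The states are therefore 4, 1, 2. Each step makes one more coefficient positive, so we obtain a chain with $3m+1$ steps.

(c) *The case $n\ge3$, $m\ge2$.* From (1),

$$\delta(m,n)=2m+3+\delta(m-2,n-2).\tag{4}$$

We shall reach, in $2m+3$ steps, problems in which two constraints and two variables have been used up and all the remaining data can be used again.

Follow (3), now in $\Pi(m,n)$, as far as $A_{m-1}$. This takes $2m-1$ steps. Continue with four more sets.

- $X_1$ is obtained from $A_{m-1}$ by making the last constraint $-\alpha_mx_1\ge-\beta_m$, with $\theta_m=\theta_{m-1}$. The constraints reduce to $x_1=\theta_m$, so the state is 1.
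- $X_2$ is defined in the same way, but with $\theta_{m-2}<\theta_m<\theta_{m-1}$. The state is 3.
- $X_3$ is obtained from $X_2$ by adding $\mu x_2$ to the objective. The state is 4.
- $X_4$ is obtained from $X_3$ by adding $\eta b_tx_2$ to the left-hand side of every constraint $t$, with the same $\eta$ for all $t$.

Each of $A_{m-1},X_1,X_2,X_3$ lies in the closure of the next set. By (4) and Lemma 1(i), it suffices to show that every $\pi\in X_4$ has state 1 and order at least $\delta(m-2,n-2)$.

Fix $\pi\in X_4$ and write $\tilde x=(x_3,\dots,x_n)$. For $\tilde\pi=(\tilde a,\tilde b,\tilde c)\in\Pi(m-2,n-2)$, let $\Phi(\tilde\pi)$ be the parameter of

$$\begin{aligned}
\text{Min }&-\gamma x_1+\mu x_2+\tilde c'\tilde x\\
\text{s.t. }&\alpha_tx_1+\eta\beta_tx_2+\tilde a_t'\tilde x\ge\beta_t+\tilde b_t,\quad t\le m-2,\\
&\alpha_{m-1}x_1+\eta\beta_{m-1}x_2\ge\beta_{m-1},\\
&-\alpha_mx_1-\eta\beta_mx_2\ge-\beta_m.
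\end{aligned}$$

The map $\Phi$ is continuous and $\Phi(0)=\pi$. Put $\zeta:=\eta x_2-1$ and replace $(x_1,x_2)$ by

$$s_1:=x_1+\theta_{m-1}\zeta,\qquad s_2:=-x_1-\theta_m\zeta.$$

This affine change of variables is invertible, so it preserves the consistency of both problems. We have

$$\zeta=\frac{s_1+s_2}{\theta_{m-1}-\theta_m},\qquad -x_1=s_2+\theta_m\zeta,\qquad -(x_1+\theta_t\zeta)=s_2+(\theta_m-\theta_t)\zeta.$$

For $t\le m-2$, all three expressions are non-negative combinations of $s_1$ and $s_2$. After rescaling the last two constraints and dropping a constant from the objective, the problem becomes

$$\text{Min } g's+\tilde c'\tilde x\quad\text{s.t. }\tilde a_t'\tilde x-h_t's\ge\tilde b_t\ \ (t\le m-2),\quad s\ge0,\tag{5}$$

for certain vectors $g,h_t\in\mathbb R^2_+$.

If $(s,\tilde x)$ is feasible for (5), then so is $(0,\tilde x)$. Hence (5) is consistent exactly when the primal problem of $\tilde\pi$ is. In the dual of (5), the multipliers of $s\ge0$ must equal $g+\sum_t\lambda_th_t$, which is automatically non-negative. The remaining dual constraints are those of $\tilde\pi$.

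Thus $\Phi$ preserves the state, and in particular $\sigma(\pi)=1$. Lemma 1(ii) and the induction hypothesis give $\operatorname{ord}\pi\ge\delta(m-2,n-2)$. This completes the induction.

Finally, $U_k=U_{k+1}$ for some $k\le\delta$ would make the sequence stationary, contrary to $U_\delta\ne\emptyset=U_{\delta+1}$. So all orders up to $\delta$ occur.

(iii) For the lower bound, apply Lemma 1(iii) with $\nu(\pi)$ equal to the number of functions $f_j$ that vanish at $\pi$.

For the upper bound, take the distances to the non-empty sets $U_k\cap\Pi_i$. The largest $k$ for which one of them vanishes at $\pi$ is $\operatorname{ord}\pi$. For that $k$, only the distance with $i=\sigma(\pi)$ vanishes.

(iv) Combine (i) and (ii) with Lemma 2. ∎

*Example 1* For $m=n=2$ we have $\dim\Pi=8$ and $\delta=7$. Consider

$$\text{Min }\varepsilon_1x_1\quad\text{s.t. }\varepsilon_3x_1+\varepsilon_4x_2\ge\varepsilon_2,\quad\varepsilon_6x_1+\varepsilon_7x_2\ge\varepsilon_5.$$

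Start from zero and make $\varepsilon_1,\dots,\varepsilon_7$ positive one at a time. The states are $1,2,4,1,2,4,1,2$, however small the new coefficients are.

Large orders already arise from primal consistency alone. Define orders with $\sigma$ replaced by the consistency of $P$, and let $n\le m$ be odd. The chains in (a) and (c) each change consistency $2m$ times, so the same induction gives

$$\operatorname{ord}0\ge 2m+2(m-2)+\dots+2(m-n+1)=m(n+1)-\tfrac12(n^2-1).$$

The proof of (i), with $c$ omitted, gives the upper bound $m(n+1)-\frac12(n^2-n)$. We leave the gap of $(n-1)/2$ in this variant open.

## 4 Orders of instability in continuous LSIP

In this section $T$ is infinite and $n\ge2$. We treat the two problems together by means of Diagram 2. On either side, $w_t,z\in\mathbb R^p$ and $C=\operatorname{cone}w(T)$.

| side | $w_t$ | $z$ | $C$ | $p$ |
|---|---|---|---|---|
| primal | $(a_t,b_t)$ | $(0_n,1)$ | $N$ | $n+1$ |
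| dual | $a_t$ | $c$ | $M$ | $n$ |

Diagram 2

The problem on a given side is *weakly inconsistent* if $z\in(\operatorname{cl}C)\setminus C$. Let $W$ be the set of parameters for which this happens on at least one side.

If $c\notin\operatorname{cl}M$, separation shows that $P$ is unbounded whenever it is consistent. If $(0_n,1)\in N$, the same holds for $D$. Hence $\Pi_5\cup\Pi_6\subset W$, and *outside $W$ the state is determined by whether $z\in C$ holds on each side*.

Fix a side. A *normal* of $\pi$ is a unit vector $u$ with $u'z=0$ and $u'w_t\ge0$ for all $t$. A non-empty finite set $J\subset T$ is *balanced* if $\sum_{t\in J}\lambda_tw_t=0$ for some positive numbers $\lambda_t$. In that case $\operatorname{cone}w(J)=\operatorname{span}w(J)$, and this subspace is orthogonal to every normal.

Let $Z$ be the set of parameters that have both a normal and a balanced set of at most $p-1$ indices, at least one of them non-isolated in $T$. We write $Z^P$ and $Z^D$ for the two sides.

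**Lemma 3** *(i) If $\pi$ has a normal and $z\notin C$, every index in a balanced set belongs to a balanced set with at most $p-1$ elements.*

*(ii) If $z\in(\operatorname{cl}C)\setminus C$, then $\pi\in Z$.*

*Proof* (i) Let $u$ be a normal and let $s$ belong to a balanced set. By Carathéodory's theorem, $-w_s$ is a positive combination, possibly empty, of linearly independent vectors $w_t$ with $t\ne s$. These indices and $s$ form a balanced set $J$ with $\dim\operatorname{span}w(J)=|J|-1$. This span lies in $C\cap u^\perp$ and misses $z\in u^\perp$. So $|J|-1\le p-2$.

(ii) A hyperplane supporting $\operatorname{cl}C$ at $z$ provides a normal. Let $I$ be the union of all balanced sets, and suppose that $\pi\notin Z$. By (i), $I$ consists of isolated points, so $T\setminus I$ is compact.

Put $L:=\operatorname{span}w(I)=\operatorname{cone}w(I)$, and let $Q$ be the orthogonal projection onto $L^\perp$. Then $0\notin\operatorname{conv}Qw(T\setminus I)$, since otherwise some balanced set would meet $T\setminus I$. A compact set whose convex hull misses the origin generates a closed cone. Therefore the orthogonal sum $C=L+\operatorname{cone}Qw(T\setminus I)$ is closed, a contradiction. ∎

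**Lemma 4** *Each of the conditions $z\in C$ and $z\notin\operatorname{cl}C$ holds on a dense subset of $Z$.*

*Proof* Let $\pi\in Z$, with normal $u$, balanced set $J$ of size at most $p-1$, weights $\lambda_t$ and non-isolated index $s\in J$. Let $\varepsilon>0$.

The open set $O:=\{t\mid\|w_t-w_s\|<\varepsilon\}$ contains some $t^*\notin J$. By Urysohn's lemma there is a continuous $\varphi:T\to[0,1]$ that equals 1 at $t^*$ and vanishes on $J\cup(T\setminus O)$. Put

$$w^1:=(1-\varphi)w+\varphi\,(w_s+\varepsilon z).$$

This moves $w$ by at most $\varepsilon(1+\|z\|)$, keeps $u$ normal and keeps $J$ balanced. Moreover,

$$\lambda_s\varepsilon z=\lambda_sw^1_{t^*}+\sum_{t\in J\setminus\{s\}}\lambda_tw^1_t\in C^1.$$

So the first condition holds densely.

For the second, note that $L:=\operatorname{span}w(J)$ has dimension at most $p-2$, so it is a proper subspace of $u^\perp$. If $z\in L$, an arbitrarily small change within $Z$ achieves $z\notin L$, as follows. Take a unit vector $e\in u^\perp\cap L^\perp$. On the dual side, move $c$ along $e$. On the primal side, apply to all the $w_t$ a small rotation in the plane of $z$ and $e$; this rotation fixes $u$.

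We may thus assume that $z\notin L$. Choose a unit vector $h\in u^\perp\cap L^\perp$ with $h'z<0$, and put

$$w^2_t:=w_t+\varepsilon|h'w_t|\,u.$$

Again $u$ is normal and $J$ is balanced. We have $(u+\varepsilon h)'w^2_t\ge0$ for all $t$, whereas $(u+\varepsilon h)'z<0$. Hence $z\notin\operatorname{cl}C^2$. ∎

**Lemma 5** *Let $\pi\notin\operatorname{cl}Z$. There are an open neighbourhood $V$ of $\pi$, an integer $q$ and an upper semicontinuous $\nu:V\to\{0,\dots,q\}$ such that the truth value of $z\in C$ is locally constant on each level set of $\nu$. If $T$ has no isolated points, one can take $q=2$.*

*Proof* Choose $\varepsilon>0$ such that $\pi$ is at distance more than $3\varepsilon$ from $Z$. Let $V$ be the open ball of radius $\varepsilon/2$ about $\pi$. The set

$$E:=\{t\in T\mid\|w_t-w_s\|_\infty\ge\varepsilon\text{ for all non-isolated }s\}$$

is closed and consists of isolated points, so it is finite.

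*Claim. If $\pi^1\in V$ has a normal and a balanced set not contained in $E$, then $z^1\in C^1$.*

Suppose not. Lemma 3(i) gives a balanced set $J$ with $|J|\le p-1$ that contains some $t^*\notin E$. All its indices are isolated, because $\pi^1\notin Z$. Since $t^*\notin E$, the open set $O:=\{t\mid\|w^1_t-w^1_{t^*}\|_\infty<2\varepsilon\}$ contains a non-isolated index $s$.

Take a continuous $\varphi:T\to[0,1]$ that equals 1 at $s$ and vanishes on $J\cup(T\setminus O)$. Replace $w^1$ by $(1-\varphi)w^1+\varphi w^1_{t^*}$. The normal is preserved, and $(J\setminus\{t^*\})\cup\{s\}$ becomes balanced. We have found a point of $Z$ within $3\varepsilon$ of $\pi$. This contradiction proves the claim.

Let $H$ be the set of parameters in $V$ that have a normal. Let $\widehat H\supset H$ be the set of those $\pi^1\in V$ for which some unit vector $u$ satisfies $u'z^1\le0$ and $u'w^1_t\ge0$ for all $t$. Both sets are closed in $V$. By separation, $z^1\in C^1$ on $V\setminus\widehat H$, and clearly $z^1\notin C^1$ on $\widehat H\setminus H$.

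It remains to examine $H$. For $\pi^1\in V$, let $I$ be the union of its balanced subsets of $E$, let $L:=\operatorname{span}w^1(I)$, and let $Q$ be the orthogonal projection onto $L^\perp$. We assert that, on $H$, the relation $z^1\in C^1$ is equivalent to

$$0\in\operatorname{conv}\big(Qw^1(T\setminus I)\cup\{-Qz^1\}\big).\tag{6}$$

Projecting a conic representation of $z^1$ gives (6). Conversely, assume (6). If $-Qz^1$ has positive weight, then $z^1\in C^1+L=C^1$. Otherwise some balanced set meets $T\setminus I$. That set is not contained in $E$, so the claim applies.

Partition $V$ into finitely many pieces according to the pair $(I,\dim L)$. Each piece is defined by a semialgebraic condition on $(w^1_t)_{t\in E}$, so it is a finite Boolean combination of open sets. On each piece $Q$ is continuous and $T\setminus I$ is a fixed compact set, so (6) defines a relatively closed subset.

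Consequently $\{\pi^1\in V\mid z^1\in C^1\}$ is a Boolean combination of finitely many open sets. Let $\nu(\pi^1)$ be the number of them that do not contain $\pi^1$. This function has the required properties.

If $T$ has no isolated points, then $E=\emptyset$ and $Q$ is the identity. Now (6) defines a closed subset $S$ of $V$, outside which $z^1\notin C^1$. Put $\nu:=2$ on $S\cap H$, $\nu:=1$ on $S\cap(\widehat H\setminus H)$, and $\nu:=0$ elsewhere. This function is upper semicontinuous. The relation $z^1\in C^1$ holds at level 2 and fails at level 1. Level 0 is the union of the open set $V\setminus\widehat H$, where it holds, and the open set $V\setminus S$, where it fails. ∎

**Theorem 2** *For an infinite compact Hausdorff space $T$ and $n\ge2$, the following hold.*

*(i) $U_\infty=\operatorname{cl}W=\operatorname{cl}(Z^P\cup Z^D)$.*

*(ii) $U_\infty$ is non-empty, and the restriction of $\sigma$ to it is everywhere discontinuous. No finite list of continuous functions determines $\sigma$ by its signs, and no estimator is correct.*

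*(iii) If $T$ has no isolated points, then $U_5=U_\infty=Z^P\cup Z^D$. Thus every order is either infinite or at most 4.*

*Proof* (i) On either side, the two conditions of Lemma 4 give opposite answers about the consistency of the corresponding problem. Lemma 1(iv) therefore yields $\operatorname{cl}(Z^P\cup Z^D)\subset U_\infty$.

Let $\pi$ lie outside this closure. By Lemma 3(ii), some neighbourhood of $\pi$ misses $W$. After shrinking it, Lemma 5 provides functions $\nu^P$ and $\nu^D$ on it, one for each side. By upper semicontinuity, both are locally constant on each level set of their sum. The same is then true of the two relations $z\in C$, and hence of $\sigma$. Lemma 1(iii) gives

$$\operatorname{ord}\pi\le\nu^P(\pi)+\nu^D(\pi)<\infty.\tag{7}$$

Since $W\subset Z^P\cup Z^D$, it remains to prove that $Z\subset\operatorname{cl}W$ on each side. Suppose that an open set $V$ meets $Z$ and misses $W$. The non-empty Baire space $V\cap\operatorname{cl}Z$ is then covered by the closed sets

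$$\{\pi\mid z\in r\operatorname{conv}(w(T)\cup\{0\})\},$$

$$\{\pi\mid\text{some unit }u\text{ satisfies }u'z\le-1/r\text{ and }u'w_t\ge0\text{ for all }t\},$$

for $r=1,2,\dots$ One of them has a relative interior point in that space, contrary to Lemma 4.

(ii) The null parameter belongs to $Z^D$: every unit vector is a normal, and any single non-isolated index forms a balanced set. The discontinuity follows from (i) and Lemma 4. The last two assertions follow from Lemma 1(iii), applied as in Theorem 1(iii), and from Lemma 2(iii).

(iii) By Lemma 5, the bound in (7) is at most 4, so $U_5=U_\infty$. Moreover, $Z$ now consists of the parameters that have a normal and for which $0$ is a convex combination of at most $p-1$ points of $w(T)$. Both conditions are closed by compactness, so $Z$ is closed. ∎

The bound 4 in (iii) cannot be lowered in general.

*Example 2* Let $n=2$ and split the Cantor set $T$ into four non-empty clopen parts. Assign one part to each constraint of

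$$\begin{aligned}
\text{Min }&\varepsilon_1x_2\\
\text{s.t. }&x_1+\varepsilon_2x_2\ge1,\quad x_1+\varepsilon_3x_2\ge1+\varepsilon_4,\quad x_1-\varepsilon_3x_2\ge-1,\quad -x_1\ge0.
\end{aligned}$$

Let $\pi$ be the parameter with all $\varepsilon_j=0$, which is in state 3. Make $\varepsilon_1,\dots,\varepsilon_4$ positive in this order, keeping $\varepsilon_3\le\varepsilon_2$.

The first change makes $D$ inconsistent, and the second makes it consistent again. The third makes $(0,1/\varepsilon_3)$ feasible for $P$. After the fourth, the two middle constraints imply $2x_1\ge\varepsilon_4$, so $P$ is inconsistent. We obtain a chain with states $3,4,3,1,3$, and so $\operatorname{ord}\pi\ge4$.

At $\pi$, no $a_t$ vanishes and no two vectors $(a_t,b_t)$ have opposite directions. Hence $\pi\notin Z^P\cup Z^D$, and Theorem 2(iii) gives $\operatorname{ord}\pi=4$.

## References

1. Barragán, A., Hernández, L., Todorov, M.I.: Solvability and primal-dual partitions of the space of continuous linear semi-infinite optimization problems. Computación y Sistemas **22**(2) (2018)
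2. Ben-Israel, A., Charnes, A., Kortanek, K.O.: Duality and asymptotic solvability over cones. Bull. Amer. Math. Soc. **75**, 318–324 (1969)
3. Bochnak, J., Coste, M., Roy, M.-F.: Real Algebraic Geometry. Springer, Berlin, 1998
4. Borwein, J.M., Moors, W.B.: Stability of closedness of convex cones under linear mappings. J. Convex Anal. **16**, 699–705 (2009)
5. de Brecht, M.: Levels of discontinuity, limit-computability, and jump operators. arXiv:1312.0697 (2013)
6. Goberna, M.A., López, M.A.: Linear Semi-Infinite Optimization. Wiley, Chichester, 1998
7. Goberna, M.A., Todorov, M.I.: Primal-dual stability in continuous linear optimization. Math. Program. **116**, 129–146 (2009)
8. Hertling, P.: Topological complexity with continuous operations. J. Complexity **12**, 315–338 (1996)
9. Hertling, P., Weihrauch, K.: Levels of degeneracy and exact lower complexity bounds for geometric algorithms. In: Proc. 6th Canadian Conference on Computational Geometry, 1994, pp. 237–242
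10. Ochoa, P.D., Vera de Serio, V.N.: Stability of the primal-dual partition in linear semi-infinite programming. Optimization **61**, 1449–1465 (2012)
11. Renegar, J.: Some perturbation theory for linear programming. Math. Program. **65**, 73–91 (1994)
12. Robinson, S.M.: A characterization of stability in linear programming. Oper. Res. **25**, 435–447 (1977)
13. Ziegler, M.: Real computation with least discrete advice: a complexity theory of nonuniform computability. arXiv:0811.3782 (2008)
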